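# Lie–Cartan Dichotomy: A local classification of parallelizable driftless analytic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel scan evaluates $M$ steps of a walk on a finite-dimensional matrix group in polylogarithmic depth. We determine when nonlinear dynamics can be simulated in such depth, with or without a group. We treat finite, bracket-generating dictionaries of real-analytic vector fields, driven by coefficients of either sign, with trajectories confined to a small neighbourhood of a point. Every such system is a tower of primitive layers, and there are two possibilities. (i) Each layer is a finite-dimensional Lie algebra, a real line, or a complex line. Then the system and all its quotients can be simulated to $M$ bits by nonuniform circuits of polynomial size and polylogarithmic depth. (ii) Otherwise, simulating one of its quotients is complete for P/poly. Unconditionally, it also requires depth $M^{\Omega(1)}$ on arithmetic networks with comparisons, even at constant output accuracy. For Hamiltonian dictionaries without proper quotients, case (i) holds exactly when the Poisson-bracket closure is finite-dimensional. In particular, adding any other analytic Hamiltonian to the polynomials of degree at most two gives case (ii).

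## 1 Introduction

Scan-based sequence models replace a long chain of updates by a balanced tree of compositions (Blelloch, 1990). The Poisson-Algebraic Parallel Scan proposal (PAPS) seeks the same acceleration for Hamiltonian dynamics. It regards closure in a finite-dimensional Lie algebra as the essential requirement, and tries to enforce it by discarding monomials above degree $r$.

Truncation does not provide this closure. For $r=3$, the truncated bracket of $p,q^3,qp^2$ has Jacobiator $18q^2p$. The underlying questions remain. Is finite-dimensional closure necessary for parallel simulation? Could a different construction parallelize an expressive Hamiltonian dictionary? Which nonlinear systems can be parallelized at all?

We answer them in the local, driftless setting specified below. The contributions are as follows.

**(1) A classification.** Theorem 4.1 places every bracket-generating analytic dictionary on one side of a dichotomy. The criterion is algebraic and can be read from any one decomposition into primitive layers. Finite-dimensional closure is sufficient for parallel simulation. Exactly two infinite-dimensional primitive layers are also allowed: vector fields on a real line and on a complex line.

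**(2) Consequences for Hamiltonian scans.** For a bracket-generating Hamiltonian dictionary without proper quotients, finite-dimensional closure is also necessary. This holds unconditionally for arithmetic networks, and for Boolean circuits unless $\mathrm P\subseteq\mathrm{NC/poly}$. The obstruction includes all polynomial dictionaries of degree $r\ge3$, and for these it persists under small analytic perturbations.

We first fix notation. A *dictionary* $\mathcal D=(X_1,\dots,X_k)$ consists of real-analytic vector fields near $o\in\mathbb R^d$. Let $\mathfrak g$ be the Lie algebra they generate and $\mathfrak g_o$ the subalgebra vanishing at $o$. **All dictionaries are assumed transitive**, or bracket-generating: $\mathfrak g(o)=\mathbb R^d$. A general analytic dictionary becomes transitive on restriction to its orbit through $o$ (Nagano, 1966). For Hamiltonians we use $\{q,p\}=1$ and $X_h=h_p\partial_q-h_q\partial_p$.

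**Problem Formulation: Confined Trajectories.** A *step* with coefficient $u\in[-1,1]^k$ is the time-one flow of $\sum_i u_iX_i$. A *walk* is a sequence of steps. The problem $\mathrm{TRAJ}_\rho(\mathcal D)$ takes an initial point and a walk of length $M$. It is promised that the entire trajectory stays in the ball $B_\rho(o)$. The output is the endpoint, within $2^{-M}$. The dictionary and $\rho$ are fixed.

**Models of Parallel Computation.** Both models have bounded fan-in and are nonuniform, with one circuit for each $M$.

- *Boolean circuits* receive dyadic inputs with $M$ fractional bits.
- *Arithmetic networks* receive real inputs. They use real constants, $+,-,\times$, and selection according to a sign. They include ReLU networks with multiplicative gates.

A problem is *complete* if it has polynomial-size Boolean circuits and every language in P/poly reduces to it in polynomial size and polylogarithmic depth.

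We call $\mathcal D$ **parallelizable** if, for all small $\rho$, the problem has polynomial-size arithmetic networks of depth $O(\log^3M)$ and polynomial-size Boolean circuits of depth $O(\log^4M)$.

We call $\mathcal D$ **inherently sequential** if, for all small $\rho$, the problem is complete and every arithmetic network solving it has depth $\Omega(M^c)$, regardless of size. Here $c>0$ is absolute. Both lower bounds are required to hold already for some constant output accuracy.

## 2 Algebraic Decomposition of a Dictionary

We begin by separating the variables that evolve on their own from those they drive.

**Definition 2.1** (Quotients, layers and towers). A *quotient* of $\mathcal D$ is given by an analytic submersion germ $\pi$ under which every $X_i$ projects to a vector field. It is *proper* if its dimension is neither $0$ nor $d$.

Let $F$ be the fibre through $o$, and let $\mathfrak h\subseteq\mathfrak g$ consist of the fields tangent to $F$. The *layer* of $\pi$ is $\mathfrak k=\mathfrak h|_F$. The quotient is *elementary* if $\dim F>0$ and $\mathfrak k$ is *primitive*, meaning that $\mathfrak k_o$ is a maximal subalgebra. A *tower* is a chain of elementary quotients ending at a point.

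**Proposition 2.2** (Normal form). *Every dictionary has a tower. For each elementary quotient there are analytic coordinates $(b,y)$, with $b$ a coordinate on the quotient, in which every $X\in\mathfrak g$ has the form*
$$X=\sum_i a_i(b)\partial_{b_i}+Y(b,y). \tag{1}$$
*Here $Y$ is tangent to the fibres, and all its Taylor coefficients in $b$ belong to $\mathfrak k$.*

*Intuition.* Once the trajectory of $b$ is known, $y$ follows a time-dependent flow in the single Lie algebra $\mathfrak k$. A tower is thus a stack of recurrent layers, each controlled by those below it.

**Definition 2.3** (Tame and wild layers). A primitive layer is *tame* if one of the following holds:

1. $\mathfrak k$ is finite-dimensional;
2. $\dim F=1$;
3. $\dim F=2$ and all fields in $\mathfrak k$ are holomorphic in a common analytic complex coordinate.

Otherwise it is *wild*.

We use the following form of Cartan's classification. The real case is due to Morimoto & Tanaka (1970) and Shnider (1970). Formal coordinates are supplied by the realization theorem of Guillemin & Sternberg (1964).

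**Theorem 2.4** (Classification, quoted). *Let $\widehat{\mathfrak k}$ be a closed, transitive, primitive, infinite-dimensional Lie algebra of real formal vector fields. There are formal coordinates in $\mathbb K^m$, with $\mathbb K=\mathbb R$ or $\mathbb C$, for which one of the following holds.*

- *$m=1$, and $\widehat{\mathfrak k}$ consists of all formal vector fields over $\mathbb K$.*
- *$m\ge2$, and $\widehat{\mathfrak k}$ contains all formal fields over $\mathbb K$ preserving the standard volume form, or the standard symplectic form, or the standard contact structure.*

The choice of tower does not affect the criterion.

**Proposition 2.5** (Independence of the tower). *If one tower of $\mathcal D$ has only tame layers, then so does every tower of every quotient of $\mathcal D$.*

## 3 Primitive Layers Meet Parallel Scan

Finite-dimensional layers are handled by matrices.

**Proposition 3.1** (Matrix scan). *Let $\mathfrak k$ be a finite-dimensional primitive layer with $\dim F\ge2$. There is a local analytic embedding of $F$ in a projective space in which the flows of $\mathfrak k$ act linearly.*

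**Why are lines exceptional?** On a real or complex line, the derivative has a single scale. Each orbit has a time at which this scale is largest. From that time, a small disc does not expand much in either time direction. Polynomially many reference orbits therefore describe all confined orbits.

**Proposition 3.2** (Conformal scan). *Let $f_t=\varphi(\xi_t,\cdot)$, where $\varphi$ is a fixed analytic family and the inputs $\xi_t$ range over a small box. Suppose $f_t$ and its inverse branch are holomorphic on $|y|<10$ and differ from the identity there by at most $1/10$. Assume their power series in $(\xi,y)$ converge on a larger polydisc.*

*Then every orbit $y_t=f_t(y_{t-1})$, $1\le t\le M$, that stays in $|y|\le1$ can be computed within $2^{-n}$ by arithmetic networks of size $(M+n)^{O(1)}$ and depth $O(\log^3(M+n))$. The Boolean depth is $O(\log^4(M+n))$.*

No contraction is assumed: derivatives along the orbit may be exponentially large.

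**Why is every other layer hard?** A wild layer contains, to any finite order, the Hamiltonian flows of a plane. Rescaling turns four such finite jets into arbitrarily accurate polynomial gates. These gates can run a Boolean circuit.

For a binary sequence $a$, padded with zeros if finite, put
$$\operatorname{code}(a)=1+2\sum_{i\ge1}a_i4^{-i}.$$

**Proposition 3.3** (Wild layers run circuits). *Suppose $\mathcal D$ has an elementary quotient with a wild layer, and let $\rho$ be small. There are an analytic map $\iota:(\mathbb R^2,0)\to(F,o)$, a real analytic function $q$ near $o$, and $c_0>0$ with the following property.*

*For every Boolean circuit $\mathsf C$ of size $n$ there are a walk of length $n^{O(1)}$ and a power of two $\lambda\ge2^{-n^{O(1)}}$. For every input $a$, the trajectory from $\iota(\lambda\operatorname{code}(a),\lambda)$ stays in $B_{3\rho/4}(o)$ and ends at a point satisfying*
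$$(2\mathsf C(a)-1)\,q\ge c_0.$$
*The exponents are absolute, and each step uses only one field of the dictionary.*

## 4 Theoretical Findings

These propositions give the classification. All proofs are in Appendix A.

**Theorem 4.1** (Lie–Cartan dichotomy). *Let $\mathcal D$ be a transitive analytic dictionary, and choose any tower.*

1. *If every layer is tame, then $\mathcal D$ and all its quotients are parallelizable.*
2. *If some layer is wild, then the member of the tower having that layer on top is inherently sequential.*

*In particular, all quotients of $\mathcal D$, including $\mathcal D$ itself, are parallelizable if and only if the tower is tame.*

The second statement concerns a quotient because additional driven coordinates may leave their neighbourhood during the hard computation. This issue disappears when there are no proper quotients.

**Corollary 4.2** (Poisson closure). *A transitive analytic Hamiltonian dictionary without proper quotients is parallelizable if its Hamiltonians generate a finite-dimensional Lie algebra under the Poisson bracket. Otherwise it is inherently sequential.*

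**Corollary 4.3** (A stable obstruction). *Suppose the Hamiltonians and their iterated brackets span all $3$-jets at $o$ modulo constants. Then the dictionary is inherently sequential. This hypothesis is open in the $C^m$ topology for some $m$. It holds for any dictionary spanning the polynomials of degree at most two, modulo constants, together with one analytic Hamiltonian not of that form.*

Thus dictionaries with finite-dimensional closure, however large, cannot approximate the cubic dictionary in the $C^\infty$ topology.

**Corollary 4.4** (Kick–drift splitting). *Let $V$ be analytic in one variable. Near a point where $pV'(q)\ne0$, the dictionary $\{p^2/2,V(q)\}$ is parallelizable if $V$ is a polynomial of degree at most two. Otherwise it is inherently sequential.*

## 5 Related Work

**Parallel Sequence Models.** Merrill et al. (2026) show that some nonlinear recurrent networks with polynomial precision solve P-complete problems, building on Siegelmann & Sontag (1995). Heo et al. (2026) study the depth of parallelizable sequence models through Lie algebras. Parallel Newton methods (Lim et al., 2024) have guarantees for predictable dynamics (Gonzalez et al., 2025). Theorem 4.1 decides the question for each dictionary in its class, and its lower bounds are not tied to an iterative method.

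**Cascades and Lie Algebras.** Solving flows through a finite-dimensional group is classical (Wei & Norman, 1963). Cascade decompositions go back to Krohn & Rhodes (1965) for automata and Krener (1977) for control systems. Proposition 2.2 is an analytic form of a standard construction for transitive Lie algebras. Proposition 2.5 is in the spirit of Guillemin's (1968) Jordan–Hölder theorem; its proof uses polynomial identities of the kind studied by Razmyslov (1994).

**Computation by Dynamical Systems.** The two-stack encoding follows Moore (1990), and the reversible gates are Toffoli's (1980). Bournez (2026) constructs polynomial dynamics for P and PSPACE. Our dictionary is prescribed, so its gates must be extracted from its brackets. The rescaling to Hénon-like maps is related to Turaev (2003). Corollary 4.3 is a classical counterpart of Lloyd & Braunstein's (1999) observation that one nonlinear gate makes Gaussian quantum operations universal.

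**Parallel Time Integration.** Kung (1976) limits the speed-up of exact rational recurrences. Our unconditional bound uses the cell-counting method of Montaña & Pardo (1993) and Mulmuley (1999). The conformal scan combines Nievergelt's (1964) precomputation of trajectories with the classical bounded-distortion argument of one-dimensional dynamics.

## 6 Examples

The following Hamiltonian dictionaries illustrate both sides. Each is considered near a point where it is transitive.

| Hamiltonians | Closure | Outcome |
|---|---|---|
| Degree $\le2$ on $\mathbb R^{2n}$ | finite-dimensional | parallelizable |
| $p,\ q^3p$ | infinite-dimensional | parallelizable |
| $\operatorname{Re}p,\ \operatorname{Re}(ip),\ \operatorname{Re}(q^3p)$ on $\mathbb C^2$ | infinite-dimensional | parallelizable |
| Degree $\le r$ on $\mathbb R^{2n}$, $r\ge3$ | infinite-dimensional | inherently sequential |
| $p^2/2,\ \cos q$ | infinite-dimensional | inherently sequential |
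| Spin components $S_x,S_y,S_z$ and $S_z^2$ | infinite-dimensional | inherently sequential |

In the second and third rows, $q$ evolves on its own and drives $p$, so every layer is a real or complex line. In the last row, rotations exclude an invariant foliation. Repeated brackets of $S_z^2$ with $S_x$ have unbounded degree, so Corollary 4.2 applies.

## 7 Conclusion

For driftless transitive analytic systems near a point, parallel simulation of all quotients is possible exactly for cascades of finite-dimensional Lie algebras, real lines and complex lines. Every other primitive layer can run arbitrary circuits.

The results are worst-case and nonuniform, and the hard instances use polynomially many input bits. The algorithms have polynomial size but are not claimed to be work-efficient. A classification with forward-only drift, or for trajectories crossing many charts, is not established here.

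# A Appendix

We establish the algebraic statements first, followed by the algorithms and the lower bounds.

We use the analytic orbit theorem (Nagano, 1966; Sussmann, 1973). It says that the orbits of a family of analytic vector fields are immersed analytic submanifolds, whose tangent spaces are the values of the generated Lie algebra. In particular, flows of fields in that algebra preserve the orbits.

## A.1 Towers and Their Layers

*Proof of Proposition 2.2.* Let $\mathfrak h$ be a subalgebra with $\mathfrak g_o\subsetneq\mathfrak h\subseteq\mathfrak g$, and let $F$ be its local orbit through $o$. Then
$$\mathfrak h=\{X\in\mathfrak g:X(o)\in T_oF\}. \tag{6}$$
Choose $Z_1,\dots,Z_l\in\mathfrak g$ whose values form a basis of a complement of $T_oF$. Put $E_b=e^{b_1Z_1}\circ\cdots\circ e^{b_lZ_l}$. The map $(b,y)\mapsto E_b(y)$, $y\in F$, gives local coordinates.

For $X\in\mathfrak g$, consider the analytic families
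$$X_b=(DE_b)^{-1}X\circ E_b,\qquad Z_{i,b}=(DE_b)^{-1}\partial_{b_i}E_b.$$
Their Taylor coefficients in $b$ are combinations of iterated brackets, so they lie in $\mathfrak g$. Also $Z_{i,0}=Z_i$. Hence there are analytic functions $a_i(b)$ for which
$$Y_b=X_b-\sum_i a_i(b)Z_{i,b}$$
satisfies $Y_b(o)\in T_oF$. By (6), every Taylor coefficient of $Y_b$ lies in $\mathfrak h$. Thus $Y_b$ is tangent to $F$, which proves (1).

For a given quotient, apply this construction to its subalgebra $\mathfrak h$. The maps $E_b$ permute its fibres, so $b$ is a coordinate on that quotient.

For existence, choose $\mathfrak h$ with $\dim(\mathfrak h/\mathfrak g_o)$ minimal and positive. The kernel of restriction to $F$ lies in $\mathfrak g_o$, so the resulting layer is primitive. Induction on dimension gives a tower. ∎

**Lemma A.1** (The plane inside a wild layer). *Let $\mathfrak k$ be wild, and let $\widehat{\mathfrak k}$ be the closure of its Taylor series. There are formal coordinates $(q,p,\dots)\in\mathbb K^m$ in which $\widehat{\mathfrak k}$ contains, for every $h\in\mathbb R[q,p]$, the field*
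$$\widehat X_h=h_p\partial_q-h_q\partial_p+\left(h-\tfrac12(qh_q+ph_p)\right)\partial_\zeta. \tag{7}$$
*The last term is present only in the contact case.*

*Proof.* The closure is primitive. Indeed, an intermediate subalgebra above its isotropy is open, and intersects the dense subalgebra $\mathfrak k$ in an intermediate subalgebra. So Theorem 2.4 applies.

Its second alternative gives (7), using the contact form $d\zeta+\frac12\sum(p_i\,dq_i-q_i\,dp_i)$ when needed. In its first alternative, $\mathbb K=\mathbb R$ would give $\dim F=1$.

Suppose instead that $m=1$ and $\mathbb K=\mathbb C$. There is then an invariant formal complex structure. Choose $Y_1,Y_2\in\mathfrak k$ independent at $o$, and transport its value at $o$ by $e^{y_1Y_1}\circ e^{y_2Y_2}$. This defines an analytic almost complex structure whose Taylor series is the formal one. It is therefore $\mathfrak k$-invariant. An analytic isothermal coordinate makes all fields of $\mathfrak k$ holomorphic. Both cases contradict wildness. ∎

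## A.2 Independence of the Tower

Let $\mathcal P=\mathbb R[q,p]/\mathbb R$, with the Poisson bracket. It is simple: differentiating a nonconstant element of an ideal produces a linear function, and brackets with that function produce every polynomial.

**Lemma A.2.** *Every tame layer satisfies a multilinear Lie identity that fails in $\mathcal P$.*

*Proof.* For a real or complex line, use
$$\sum_{\sigma\in S_4}\operatorname{sgn}(\sigma)\,
\operatorname{ad}x_{\sigma(1)}\cdots\operatorname{ad}x_{\sigma(4)}\,y=0.$$
Every term contains four derivatives in total. A nonzero alternating expression in four coefficient functions needs at least $0+1+2+3$ derivatives, so the identity holds.

For $(x_1,x_2,x_3,x_4)=(q,p,q^2/2,p^2/2)$ in $\mathcal P$, the alternating operator is $2\partial_q\partial_p$. It does not annihilate $q^2p^2$.

Now suppose the layer has finite dimension $e\ge1$. Every multilinear expression alternating in $e+1$ variables vanishes on it. In $\mathcal P$, the elements $x_i=q^i$, $1\le i\le e+1$, have distinct eigenvalues under $\operatorname{ad}(qp)$. Choose polynomials $B_i$ in this operator with $B_ix_j=\delta_{ij}x_j$. Then
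$$\sum_\sigma\operatorname{sgn}(\sigma)\,
\operatorname{ad}(B_1x_{\sigma(1)})\cdots
\operatorname{ad}(B_{e+1}x_{\sigma(e+1)})\,p^{e+1}$$
is a nonzero multiple of $q^{e(e+1)/2}$. Expand the $B_i$ into monomials and select a choice with nonzero alternating sum. Replace each occurrence of $qp$, and the final argument, by a new variable. This gives the required identity. ∎

*Proof of Proposition 2.5.* Let $\mathfrak g=\mathfrak g_s\to\cdots\to\mathfrak g_0=0$ be the algebras of a tame tower, with layers $\mathfrak k_j$. By (1), the kernel of $\mathfrak g_j\to\mathfrak g_{j-1}$ embeds in $\mathfrak k_j[[b]]$. It therefore satisfies the identity $f_j$ supplied by Lemma A.2.

Define $F_1=f_1$ and $F_j=f_j(F_{j-1},\dots,F_{j-1})$, using disjoint variables in each copy. Inductively, $F_j$ vanishes on $\mathfrak g_j$. Hence $F_s$ vanishes on every layer of every quotient, and on its formal closure.

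If such a layer were wild, the fields (7) would form a subalgebra of its closure mapping onto $\mathcal P$. So $F_s$ would vanish on $\mathcal P$.

However, the span of the values of a multilinear Lie polynomial is an ideal, by the Leibniz rule. The values of each $f_j$ therefore span $\mathcal P$. By induction so do those of $F_s$, a contradiction. ∎

## A.3 Parallel Algorithms

**Arithmetic subroutines.** Put $N=M+n$. The following operations have polynomial size and arithmetic depth $O(\log N)$, to accuracy $2^{-N^{O(1)}}$.

- A fixed analytic function and polynomially many of its Taylor coefficients can be evaluated on a smaller polydisc, using a stored Taylor polynomial.
- Polynomials of polynomial degree can be evaluated and composed. For composition, evaluate at roots of unity and interpolate.
- A number of modulus between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$ can be inverted. Find its binary exponent by parallel comparisons, then use Newton iteration.

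Balanced trees compute products of $M$ matrices of fixed size, or compositions of $M$ truncated series without constant term, in depth $O(\log^2N)$.

All numbers below have magnitude at most $2^{N^{O(1)}}$, and all tests have a margin. Rounding each gate to polynomially many bits thus preserves correctness. It multiplies the depth by $O(\log N)$, giving the Boolean bounds.

*Proof of Proposition 3.1.* The isotropy $\mathfrak k_o$ is nonzero, since otherwise a one-dimensional subalgebra would contradict maximality. It is not an ideal: in a transitive analytic algebra, an ideal vanishing at $o$ vanishes to all orders. By maximality, $\mathfrak k_o$ is its own normalizer.

Let $e=\dim\mathfrak k_o$ and define
$$\jmath(y)=[\Lambda^e\mathfrak k_y]\in\mathbb P(\Lambda^e\mathfrak k).$$
Flows transport isotropy algebras by the adjoint action, so this map intertwines them with linear maps. Its differential annihilates $Y(o)$ exactly when $Y$ normalizes $\mathfrak k_o$. Thus it is an immersion at $o$, and hence a local embedding. ∎

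For the conformal scan, pad $M$ to a power of two and put $r=1/(8M)$. By Cauchy's estimates, the maps and their inverses satisfy $1/2\le|f'|\le2$ and $|f''|\le1$ on $|y|\le5$. The same holds on $|y|\le4$ after adding constants of modulus at most $1/10$.

**Lemma A.3** (Tubes). *Let $(x_t)_{t\in I}$ be an orbit of such maps $g_t$, with $|x_t|\le3$ and at most $M$ steps. Let $d_t$ be the modulus of the derivative from the initial time to time $t$, and put $w_t=d_t/\max_I d$.*

*For any $s,t\in I$, in either order, the transfer map $G_{s,t}$ is holomorphic on $|y-x_s|\le rw_s$, and*
$$|G_{s,t}(y)-x_t|\le2\,\frac{w_t}{w_s}|y-x_s|. \tag{8}$$
*Its Taylor polynomial of degree $n'$ has error $O(2^{-n'})$ on the disc of half that radius.*

*Proof.* Let $e_t$ be the distance between the two orbits. One step in either direction multiplies $e_t/w_t$ by at most $1+e_t$, by the derivative bounds. As long as $e_t\le2r$, the total factor is at most $(1+2r)^M<2$. This closes the induction and proves (8). The last assertion follows from Cauchy's estimates. ∎

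*Proof of Proposition 3.2.* The *residual* of a sequence is $\max_t|x_t-f_t(x_{t-1})|$. Suppose a sequence of residual $\theta$ agrees at one time with a true orbit, and both lie in $|y|\le3$. The Lipschitz bounds show that they differ everywhere by at most $2^{M+1}\theta$.

For $0\le\ell\le\log_2M$, put
$$R_\ell=2-\ell r,\qquad \varepsilon_\ell=2^{10M\ell}\varepsilon_0.$$
Choose $\varepsilon_0$ so that all $\varepsilon_\ell\le2^{-n-10M}$. This uses only polynomial precision.

For every dyadic time interval $I$ of length $2^\ell$, we construct an *evaluator* of depth $O(\log N)$, using a precomputed table. Its input is a time $s\in I$ and a point $y$. If the orbit through $(s,y)$ stays in $|y|\le R_\ell$ on $I$, the evaluator returns that whole orbit within $\varepsilon_\ell$. At level zero it evaluates one map or its inverse.

**Building the next table.** Let $I$ have level $\ell+1$, and put $\theta=2^{M+3}\varepsilon_\ell$. Take an $r/20$-net of the disc $|y|\le2$, of size $O(M^2)$.

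For every time $u\in I$ and every net point $g$, run the evaluator of a half containing $u$. From the resulting midpoint value, run the evaluator of the other half. Test the combined sequence. Accept it whenever it is bounded by $5/2$ with residual at most $\theta$, and only if it is bounded by $3$ with residual at most $2\theta$.

Suppose the true orbit through $(u,g)$ stays within radius $R_{\ell+1}+r/10$. Both calls are then valid. The combined error is at most $2^{M+1}\varepsilon_\ell$, so the sequence has residual at most $\theta$ and is accepted.

Each accepted sequence is an exact orbit of maps $g_t=f_t+c_t$, where $|c_t|\le2\theta$. Compute and store the Taylor polynomials of all its transfer maps, by composing truncated series along this orbit. Choose their degree $n'=N^{O(1)}$ so that the error in Lemma A.3 is at most $\theta/10$.

**Answering a query.** Given $(s,y)$, evaluate the stored transfer polynomials for every table entry. Return a resulting sequence that passes the preceding test with $2\theta$ in place of $\theta$. Any such sequence is within $2^{M+3}\theta\le\varepsilon_{\ell+1}$ of the true orbit.

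It remains to show that one passes. Apply Lemma A.3 to the true orbit $(y_t)$, and choose a time $u$ with $w_u=1$. Choose a net point $g$ within $r/20$ of $y_u$. By (8), its orbit stays within $rw_t/10$ of $y_t$.

The corresponding sequence $(x_t)$ is therefore in the table. Since $w_t\ge2^{-M}$, it satisfies $|x_t-y_t|\le rw_t/9$. The one-step derivatives along these two orbits have ratios between $(1+r/4)^{-1}$ and $1+r/4$. Hence the weights of the table entry satisfy $w'_t\ge w_t/2$, and
$$|y-x_s|<rw'_s/2.$$
Lemma A.3 now shows that this entry produces a sequence within $\theta/10$ of an exact orbit of the $g_t$. That sequence has residual at most $2\theta$ and is bounded by $5/2$, so it passes.

Each level has polynomial size and adds depth $O(\log^2N)$. There are $\log_2M$ levels. The last evaluator gives the result. ∎

## A.4 Circuits from Four Planar Maps

Consider the area-preserving maps
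$$L(q,p)=(q,p+q),\qquad Q(q,p)=(q,p+q^2),$$
$$J(q,p)=(p,-q),\qquad D(q,p)=(2q,p/2).$$
A *model word* is a composition of these maps and their inverses. Write $V_\phi(q,p)=(q,p+\phi(q))$. Conjugating by $J$ gives horizontal shears.

**Lemma A.4** (Polynomial shears). *Let $\phi$ be a real polynomial with $\phi(0)=0$, degree at most $n$, and coefficients bounded by $2^n$. A model word of length $n^{O(1)}$ approximates $V_\phi$ within $2^{-n}$ on $|q|,|p|\le2^n$. All intermediate values on this box are bounded by $2^{n^{O(1)}}$.*

*Proof.* For every integer $j$,
$$D^{-j}LD^j=V_{4^jq},\qquad D^{-j}QD^j=V_{8^jq^2}.$$
Binary expansion therefore realizes $V_{\alpha q+\beta q^2}$ exactly for dyadic coefficients. The length is polynomial in their bit size $B$, and intermediate values at an input $x$ are at most $2^{O(B)}(1+|x|)^2$.

Choose $\nu=2^s$ with $n<\nu\le2n$. For an integer $1\le b<2\nu$, put
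$$P_b(q)=(q+b)^\nu-b^\nu.$$
This is $R_s\circ\cdots\circ R_1$, where $R_i(y)=y^2+2b^{2^{i-1}}y$.

For a large power of two $A$, define
$$H_i(q,p)=\bigl(p+A^iR_i(q/A^{i-1}),-q\bigr),\qquad
\Psi=H_s\circ\cdots\circ H_1.$$
Each $H_i$ is $J$ composed with a quadratic shear. Let $y_i$ be the first coordinate after $i$ maps, divided by $A^i$, and put $y_0=q$. Then
$$y_1=R_1(q)+A^{-1}p,\qquad y_i=R_i(y_{i-1})-A^{-2}y_{i-2}.$$
Consequently $y_s=P_b(q)+A^{-1}E(q,p)$. Here $E$ has degree at most $\nu$ and coefficients bounded by $2^{n^{O(1)}}$, uniformly in $A$.

The map $\Psi^{-1}V_{tq/A^{2s}}\Psi$ is the time-one flow of $-ty_s^2/2$. Suppose $t$ and the initial point are bounded by $2^{n^{O(1)}}$. Take a box of size $2^{n^{O(1)}}$ containing, with a margin, the corresponding trajectory of $-tP_b^2/2$. On it,
$$|\dot q|\le K/A,\qquad |\dot p-tP_b(q)P_b'(q)|\le K/A,$$
where $K=2^{n^{O(1)}}$ is independent of $A$ and also bounds the derivative of $tP_bP_b'$.

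Thus $q$ changes by at most $K/A$, and the flow differs from $V_{tP_bP_b'}$ by $O(K^2/A)$. In particular it remains in the box when $A$ is large. A polynomial value of $\log A$ gives any prescribed polynomial number of accurate bits. Intermediate values are bounded as claimed. For the factor $\Psi^{-1}$, they are the partial images under $\Psi$ of the final point.

Finally,
$$P_b(q)^2=\sum_{j=2}^{2\nu}
\left[\binom{2\nu}{j}-2\binom{\nu}{j}\right]b^{2\nu-j}q^j.$$
Every bracket is a positive integer. Inverting a Vandermonde matrix expresses $\phi$ as $\sum_b t_bP_bP_b'$, with $|t_b|\le2^{n^{O(1)}}$.

Round the $t_b$ to polynomially many bits and compose the corresponding words. The exact shears have Lipschitz constants $2^{n^{O(1)}}$, independently of $A$. A sufficiently large polynomial value of $\log A$ therefore controls the total error. ∎

**Lemma A.5** (Circuit simulation). *For every Boolean circuit $\mathsf C$ of size $n$, there is a model word of length $n^{O(1)}$ with the following property. It sends $(\operatorname{code}(a),1)$ to a point with*
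$$(2\mathsf C(a)-1)q\ge5/4,\qquad |q|\le3,\qquad |p|\le12.$$
*All intermediate values are bounded by $2^{n^{O(1)}}$.*

*Proof.* Represent a binary tape with right half $a$ and left half $a'$ by $(\operatorname{code}(a),\operatorname{code}(a'))$. The first bit, or first three bits, of a half determine one of finitely many disjoint closed intervals in $[1,5/3]$.

We first use shears that are constant on such intervals.

- To shift the tape, apply $D^2$. Read $a_1$ from $q$ and add $3/4+a_1/2$ to $p$. Then read $a_1$ from $p$ and subtract $3+2a_1$ from $q$. The inverse operations give the opposite shift.
- To permute the eight values of the first three bits, number them $\alpha=1,\dots,8$. Read $\alpha$ from $q$ and add $10\alpha$ to $p$. Read it from $p$ and translate $q$ to the permuted interval. Recover $\alpha$ from the new $q$ and subtract $10\alpha$ from $p$.

Shifts, adjacent swaps, NOT gates and Toffoli gates evaluate $\mathsf C$ in $n^{O(1)}$ operations, using initially zero work cells. Move its output to $a_1$. Add $10a_1$ to $p$, then subtract $3(1-a_1)$ from $q$. This gives the stated bounds with a margin.

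Each shear function is locally constant on a fixed finite union of intervals avoiding zero. Enlarge these intervals slightly. By the Bernstein–Walsh theorem (Walsh, 1935), a function holomorphic near such a union is approximable within $2^{-m}$ by polynomials of degree $O(m)$.

Apply this to the shear function divided by its variable, and multiply back. The resulting real polynomials vanish at zero. They are bounded on a fixed interval, so their coefficients are $2^{O(m)}$. Lemma A.4 implements the shears.

The ideal operations have bounded Lipschitz constants on the enlarged intervals. Errors thus grow by at most a constant factor per operation, and $m=n^{O(1)}$ suffices. ∎

## A.5 From a Wild Layer to the Planar Model

*Proof of Proposition 3.3.* Truncate the formal coordinates of Lemma A.1 at order five to obtain analytic coordinates on $F$.

The maps $L,J,D,Q$ are time-one flows of real quadratic or cubic Hamiltonians. Their lifts (7) act trivially on the other coordinates, with one exception: in the contact case, $Q$ also sends $\zeta$ to $\zeta+q^3/6$. We use the same letters for these polynomial lifts.

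**Step 1: Realizing finite jets.** For each $g\in\{L,J,D,Q\}$, density gives $X\in\mathfrak g_o$ whose restriction to $F$ has the same $4$-jet as the field generating $g$.

Consider the manifold of $4$-jets at $o$ of local diffeomorphisms with target in $B_{\rho/2}(o)$. The prolongation of $X$ belongs to the Lie algebra generated by the prolonged dictionary. Since $X(o)=0$, its flow through the identity jet remains in this manifold.

By the orbit theorem, a fixed walk $w_g$ has the same $4$-jet as $e^X$, and its trajectory from $o$ stays in $B_{\rho/2}(o)$. This walk fixes $o$ and projects to the quotient, so it preserves $F$. On $F$,
$$w_g(x)=g(x)+O(|x|^5). \tag{9}$$
Reversing the walk gives the same statement for $g^{-1}$.

**Step 2: Removing the remainder.** Put $\lambda=8^{-j}$. Let $S$ multiply all coordinates by $\lambda$, except that it multiplies $\zeta$ by $\lambda^2$. It commutes with $L,J,D$, and
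$$S^{-1}D^{-j}Q^{\pm1}D^jS=Q^{\pm1}.$$
Implement $L^{\pm1},J^{\pm1},D^{\pm1}$ by their fixed walks. Implement $Q^{\pm1}$ by the $2j+1$ walks corresponding to $D^{-j}Q^{\pm1}D^j$.

For $|x|\le2^{j/10}$, the ideal intermediate points starting from $Sx$ have size $O(2^{-1.9j})$. By (9), each walk contributes error $O(2^{-9.5j})$. The ideal maps have Lipschitz constant at most $2$ near zero. The accumulated error is therefore $O(2^{-7.5j})$, which also keeps the actual points within the preceding size bound.

Applying $S^{-1}$ costs at most $2^{6j}$. Hence, for large $j$, each rescaled generator is implemented in $O(j)$ steps with error at most $2^{-j}$ on $|x|\le2^{j/10}$.

Now take the word of Lemma A.5, starting with all other coordinates zero. Its lifted orbit, including $\zeta$, is bounded by $2^{n^{O(1)}}$. The product of the Lipschitz constants along it has the same form. Taking $j=n^{O(1)}$ sufficiently large implements the entire word with rescaled error at most $1/10$. All trajectories stay close to the fixed loops of Step 1, hence inside $B_{3\rho/4}(o)$.

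**Step 3: Making the answer visible.** Call the resulting actual point $x_0$. For large $j$,
$$|x_0|\le20\lambda,\qquad
(2\mathsf C(a)-1)\operatorname{Re}q(x_0)\ge\lambda.$$
Iterate $w_D$ and write $v_i=x_i/(2^i\lambda)$. By (9),
$$v_{i+1}=\tfrac12Dv_i+O(2^i\lambda|v_i|^2).$$
The linear map $D/2$ has norm one and fixes the $q$-coordinate.

Stop when $c/2<2^i\lambda\le c$, for a sufficiently small fixed $c$. The accumulated error in $v_i$ is $O(c)$. The final value of $\operatorname{Re}q$ thus has the correct sign and modulus at least $c/4$. This adds $O(j)$ steps and preserves confinement.

Take $\iota$ to parametrize the real $(q,p)$-plane, and extend $\operatorname{Re}q$ analytically off $F$. ∎

## A.6 The Dichotomy and Its Corollaries

*Proof of Theorem 4.1.* **Tame towers.** We show by induction that all states can be computed within $2^{-n}$ in size $(M+n)^{O(1)}$ and arithmetic depth $O(\log^3(M+n))$. Analytic changes of coordinates are among the subroutines of A.3.

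Split each step into a fixed number of small steps. In the coordinates (1), compute the quotient trajectory $b_t$ by induction, with $O(M)$ extra bits of accuracy. The fibre maps are then
$$f_t(y)=\varphi(u_t,b_{t-1},y)$$
for a fixed analytic $\varphi$. The extra bits cover the amplification of errors in $b_t$.

For a real or complex line, $\varphi$ extends holomorphically in $y$. After a fixed rescaling, sufficiently small substeps and sufficiently small $\rho$ give the hypotheses of Proposition 3.2.

For any other tame layer, Proposition 3.1 gives
$$\jmath(f_t(y))=A_t\jmath(y).$$
The matrices $A_t$ depend analytically on $(u_t,b_{t-1})$ and satisfy $\|A_t^{\pm1}\|\le2$. Compute their prefix products and apply them to a lift of $\jmath(y_0)$. Normalize in a fixed projective chart and apply a local analytic left inverse of $\jmath$. The normalizing denominators are at least $2^{-O(M)}$, by confinement.

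The tower has at most $d$ layers, so the depth bound follows. Proposition 2.5 extends the conclusion to every quotient.

**Wild layers: completeness.** Sequential evaluation gives polynomial-size Boolean circuits. For hardness, apply Proposition 3.3 to the circuits of a language in P/poly. The walk depends only on the input length and can be hardwired. Its initial point is computable in polylogarithmic depth.

Errors in the initial point and the coefficients of a walk of length $M$ grow by at most $2^{O(M)}$. Rounding to $O(M)$ bits therefore preserves both confinement and the answer. Pad with zero steps to meet the input convention. A constant-accuracy endpoint determines the sign of $q$.

**Wild layers: arithmetic depth.** Apply Proposition 3.3 to the circuit returning the last of $n$ input bits. The walk has length $n^{O(1)}$. As $x=\operatorname{code}(a)$ increases through its $2^n$ values, the sign of the final $q$ alternates.

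Take an arithmetic network for this trajectory problem and hardwire the walk. Precede it with a sufficiently accurate Taylor approximation to $x\mapsto\iota(\lambda x,\lambda)$, and follow it with an approximation to $q$. This adds depth $O(\log M)$. We obtain a network in one real variable, of depth $\Delta$, whose output changes sign at least $2^n-1$ times.

At most $3^{\Delta+1}$ gates affect its output. At depth $j$, partition the line into intervals and points on which all gates are polynomials of degree at most $2^j$. The next layer of sign tests multiplies the number of pieces by at most $2^{O(\Delta)}$. The output consequently has at most $2^{O(\Delta^2)}$ sign changes.

Thus $\Delta=\Omega(\sqrt n)$. Choosing $n$ as large as $M$ permits, and padding the walk, proves the bound $\Omega(M^c)$. ∎

*Proof of Corollary 4.2.* Without proper quotients, the tower has the single layer $\mathfrak g$. Its phase space is not a real line. Holomorphic fields on a complex line that preserve an area form are Killing fields of the associated metric, so they form a finite-dimensional algebra. Hence $\mathfrak g$ is tame exactly when it is finite-dimensional. The algebra of Hamiltonians differs from $\mathfrak g$ by at most the constants. ∎

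*Proof of Corollary 4.3.* The linear isotropy contains the full symplectic Lie algebra and acts irreducibly. The tangent space to a fibre of a quotient is invariant under it. There is therefore no proper quotient.

The algebra contains Hamiltonians with leading terms $q_1^3$ and $q_1^2p_1$. Since
$$\{q_1^j,q_1^2p_1\}=jq_1^{j+1},$$
it contains elements of arbitrarily large vanishing order, and is infinite-dimensional. Corollary 4.2 applies.

Finitely many brackets witness the spanning hypothesis. Their $3$-jets depend continuously on finitely many derivatives of the generators, which proves openness.

Finally, differentiate the additional Hamiltonian by taking brackets with linear functions, and subtract terms of degree at most two. This produces an element with a nonzero cubic leading term. Quadratic Hamiltonians act irreducibly on the homogeneous cubics, so all $3$-jets are obtained. ∎

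*Proof of Corollary 4.4.* If $\deg V\le2$, the closure is finite-dimensional, so every layer is tame. Suppose $V'''\not\equiv0$.

A proper quotient would give an invariant line field. The vertical field is not invariant under the drift, so on an open set the line field has an analytic slope $m(q,p)=dp/dq$. Invariance under the kick and the drift gives
$$V'm_p=V'',\qquad pm_q=-m^2.$$
The first equation gives $m=a(q)p+b(q)$, with $a=V''/V'$. The second gives $a'+a^2=0$. But $a'+a^2=V'''/V'$, a contradiction. Thus there is no proper quotient.

Repeated brackets with $p^2/2$ produce $\pm p^jV^{(j)}(q)$. These are infinitely many independent functions unless $V$ is a polynomial. If it is a polynomial of degree at least three, the identity
$$\{U,\{V,p^2/2\}\}=U'V',\qquad U=U(q),$$
produces polynomials of unbounded degree, starting from $U=V$. Corollary 4.2 completes the proof. ∎
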